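\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Y}{\tilde{Y}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\toD}{\overset{\mathcal{D}}{\to}}

\title{\bf A short proof of asymptotic normality for survival-incorporated quantiles with an estimated propensity score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When clinical outcomes are truncated by death, treatments can be compared through quantiles of a composite outcome that ranks death lowest. Xiang et al.\ (2024) showed that the inverse probability of treatment weighted estimator of such a quantile is asymptotically normal, and gave the exact reduction in variance obtained by estimating the propensity score. This article gives a short, self-contained proof. The terms in an increment of the quantile estimating function all have the same sign, so a small relative error in the weights causes only a small relative error in the increment. This reduces the theorem to a statement about one weighted mean, which takes one Taylor expansion. The proof needs no empirical process theory, no central limit theorem for triangular arrays, no linear expansion of the fitted propensity parameter, and no preliminary consistency of the quantile. It also covers time-varying treatments. The outcome distribution function need only have a positive derivative at the target quantile, and for point treatments we show that this condition is necessary.
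\end{abstract}

\section{Introduction}

\subsection{Background}

A participant who dies during follow-up has no clinical outcome at the end of the study. If death is ranked below all clinical outcomes, every participant has a composite outcome, whose quantiles are called survival-incorporated quantiles. \citet{xiang} estimate them from observational data by Inverse Probability of Treatment Weighting (IPTW). Their main result, their Theorem~4, gives the normal limit of the estimator when the propensity score is fitted by logistic regression. The limiting variance is at most the one obtained with the true propensity score, which is given by their Theorem~3.

For means and other smooth problems this variance reduction is well understood \citep{pierce, rrz, henmi, lunceford, lok}. For quantiles the estimating function is discontinuous, and the estimated weights make its terms dependent. \citet{xiang} treat both difficulties together. They insert the linear expansion of the logistic estimator \citep[Theorem~5.21]{vdv}, make two Taylor expansions at a threshold that moves with the sample size, compute the limits of the resulting variances and covariances, and apply a central limit theorem for triangular arrays. In a related model, \citet{sun23} stack the estimating equations, verify a Donsker property, and apply a general theorem on estimating equations. A third standard route approximates the convex loss by a quadratic and compares the minimizers \citep{hjort}. \citet{firpo} studies the different case of a nonparametrically estimated propensity score.

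\subsection{Motivating question}

Does the quantile problem require anything beyond the problem for a mean? We show that it requires only Chebyshev's inequality, monotonicity, and the following bound. If $\xi_1,\dots,\xi_N$ have a common sign, then
\begin{equation}\label{eq:sign}
\Big|\sum_i r_i\xi_i-\sum_i\xi_i\Big|\le \max_i|r_i-1|\cdot\Big|\sum_i\xi_i\Big|.
\end{equation}
We take $r_i$ to be the ratio of the estimated to the true weight, and $\xi_i$ the contribution of participant $i$ to an increment of the estimating function. The bound is deterministic, so the dependence among the $r_i$ does not matter. The two difficulties then separate: the moving threshold is analyzed with the true weights, and the estimated weights are analyzed at a fixed threshold.

The arguments for the two halves are classical, and we prove them in full. Controlling an increment by its variance and then inverting by monotonicity is the method of \citet{ghosh} for unweighted quantiles; a similar variance bound for weighted quantiles appears in \citet[Section~G.2]{li}, and \citet{xiang} also invert by monotonicity. Subtracting the projection on a nuisance score goes back to \citet{neyman}. That this can be done without changing the estimator is used for smooth estimating equations by \citet[Section~5.3]{lok}. Localizing a maximizer by concavity is standard \citep{hjort}. The contribution here is to join these arguments through \eqref{eq:sign}, so that the only probabilistic limit theorems needed are the ordinary Law of Large Numbers, the ordinary Central Limit Theorem, and Slutsky's lemma.

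Section~\ref{s:setting} gives the setting and Section~\ref{s:estimation} the estimators. Section~\ref{s:properties} states the results, and Section~\ref{s:discussion} discusses them. Appendices~\ref{a:id}--\ref{a:estimated} contain the whole proof of the main theorem. Appendices~\ref{a:tv} and \ref{a:sharp} prove two complements.

\section{Setting, definition, and assumptions}\label{s:setting}

\subsection{Setting and notation}

We observe $N$ independent copies of $(L,A,\Y)$. Here $L$ is a vector of baseline covariates, $A\in\{0,1\}$ is the treatment, and $\Y$ is the real-valued composite outcome, with death coded below all clinical values. Fix $a\in\{0,1\}$ and $\tau\in(0,1)$. The potential outcome under treatment $a$ is $\Y^{(a)}$, and $F$ is its distribution function. We write $\PN$ for the average over the sample, $|\cdot|$ for the Euclidean norm, $\succeq$ for the positive semidefinite order, and $\sigma(x)=e^x/(1+e^x)$.

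\subsection{Definition of the survival-incorporated quantile}

\begin{definition}
The survival-incorporated $\tau$th quantile under treatment $a$ is
$q=\inf\{y:F(y)\ge\tau\}$.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[No Unmeasured Confounding]\label{as:nuc}
$A\ind\Y^{(a)}\mid L$.
\end{assumption}

\begin{assumption}[Consistency]\label{as:cons}
$\Y=\Y^{(a)}$ on the event $\{A=a\}$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
$\varepsilon<P(A=1\mid L)<1-\varepsilon$ for some $\varepsilon>0$.
\end{assumption}

\begin{assumption}[Propensity score model]\label{as:model}
$P(A=1\mid L)=\sigma(\theta^{*\top}L)$ for some $\theta^*$, and the information matrix $I=E[\sigma'(\theta^{*\top}L)LL^\top]$ is invertible.
\end{assumption}

\begin{condition}\label{c:bounded}
$L$ is bounded.
\end{condition}

\begin{condition}\label{c:diff}
$F$ is differentiable at $q$, and $f=F'(q)>0$. In particular, $F(q)=\tau$.
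\end{condition}

As in Theorem~4 of \citet{xiang}, $L$ denotes the regressor vector itself, including the intercept and any transformations. This loses nothing: when the propensity score is a function of the regressors, Assumption~\ref{as:nuc} remains true conditionally on the regressors alone. Invertibility of $I$ is implicit in their variance formula.

In place of Condition~\ref{c:diff}, they assume a density bounded away from zero near $q$, and their proof (their Appendix~A.3) also takes this density to be continuous at $q$. Condition~\ref{c:diff} is weaker than these two requirements together. Proposition~\ref{p:sharp} below describes exactly what holds under the first requirement alone.

\section{Estimation of survival-incorporated quantiles}\label{s:estimation}

\subsection{Point treatment settings}

Let $p_\theta=\sigma(\theta^\top L)^A\{1-\sigma(\theta^\top L)\}^{1-A}$ be the model probability of the treatment received. With $\nabla$ denoting differentiation in $\theta$, the weight, the score, and the observed information are
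\[
w_\theta=\frac{\one_{A=a}}{p_\theta},\qquad
U_\theta=\nabla\log p_\theta=L\{A-\sigma(\theta^\top L)\},\qquad
J_\theta=-\nabla U_\theta=\sigma'(\theta^\top L)LL^\top .
\]
We omit the subscript when $\theta=\theta^*$. The maximum likelihood estimator $\hat\theta$ solves $\PN U_{\hat\theta}=0$; if there is no solution, set $\hat\theta=0$. With the loss $\rho_\tau(x)=x(\tau-\one_{x\le0})$ of \citet{koenker}, define
\begin{equation}\label{eq:est}
\tilde q\in\operatorname*{arg\,min}_y\PN\big[w\,\rho_\tau(\Y-y)\big],\qquad
\hat q\in\operatorname*{arg\,min}_y\PN\big[w_{\hat\theta}\,\rho_\tau(\Y-y)\big].
\end{equation}
These are the IPTW estimators with known and estimated propensity score. Any measurable choice of minimizer is allowed.

\subsection{Time-varying settings}\label{s:tv}

Now let treatments $A_k$ be given at visits $k=0,\dots,K$, and let $M\ge0$ be the last of these visits at which the participant is alive. Let $H_k$ be the history of covariates, survival, and treatments just before the $k$th treatment decision, so that $H_k$ determines whether $k\le M$. Write $\bar A_k=(A_0,\dots,A_k)$ and fix a regimen $\bar a$. The counterparts of Assumptions~\ref{as:nuc}--\ref{as:model} and Condition~\ref{c:bounded} are:
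\begin{enumerate}
\item[(i)] $A_k\ind\Y^{(\bar a)}\mid H_k$ on $\{k\le M,\ \bar A_{k-1}=\bar a_{k-1}\}$;
\item[(ii)] $\Y=\Y^{(\bar a)}$ on $\{\bar A_M=\bar a_M\}$;
\item[(iii)] $P(A_k=1\mid H_k)=\sigma(\theta^{*\top}X_k)$ on $\{k\le M\}$, where $X_k$ is a bounded function of $H_k$, and $I=E\sum_{k\le M}\sigma'(\theta^{*\top}X_k)X_kX_k^\top$ is invertible.
\end{enumerate}
The estimators are again given by \eqref{eq:est}, with
\[
p_\theta=\prod_{k\le M}\sigma(\theta^\top X_k)^{A_k}\{1-\sigma(\theta^\top X_k)\}^{1-A_k},\qquad
w_\theta=\frac{\one_{\bar A_M=\bar a_M}}{p_\theta},
\]
$U_\theta=\nabla\log p_\theta$, and $J_\theta=-\nabla U_\theta$. In this setting $F$ and $q$ refer to $\Y^{(\bar a)}$.

\section{Statistical properties of the estimated quantile}\label{s:properties}

Theorem~\ref{t:id} is the usual weighting identity. Theorems~\ref{t:known} and \ref{t:estimated} are Theorems~3 and 4 of \citet{xiang}. Throughout, let
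\[
\psi=w\,(\one_{\Y\le q}-\tau).
\]

\begin{theorem}[Identification]\label{t:id}
Under Assumptions~\ref{as:nuc}--\ref{as:model}, $Ew=1$ and $E[w\one_{\Y\le y}]=F(y)$ for all $y$.
\end{theorem}

\begin{theorem}[Asymptotic normality with known propensity score]\label{t:known}
Under Assumptions~\ref{as:nuc}--\ref{as:model} and Conditions~\ref{c:bounded}--\ref{c:diff},
\[
\sqrt N(\tilde q-q)\toD\mathcal N\big(0,\tilde V/f^2\big),\qquad \tilde V=E\psi^2 .
\]
\end{theorem}

\begin{theorem}[Asymptotic normality with estimated propensity score]\label{t:estimated}
Under Assumptions~\ref{as:nuc}--\ref{as:model} and Conditions~\ref{c:bounded}--\ref{c:diff},
\begin{equation}\label{eq:main}
\sqrt N(\hat q-q)\toD\mathcal N\big(0,V/f^2\big),\qquad V=\tilde V-D^\top I^{-1}D,
\end{equation}
where
\[
D=E\Big[L\,\one_{A=a}\Big(1-\frac1{P(A=a\mid L)}\Big)\big(\one_{\Y\le q}-\tau\big)\Big].
\]
\end{theorem}

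In particular, both estimators are consistent, and $V\le\tilde V$ with equality exactly when $D=0$. \citet{xiang} remark that asymptotic normality extends to time-varying treatments. The proof given here yields the following explicit form.

\begin{theorem}[Time-varying treatments]\label{t:tv}
Under (i)--(iii) of Section~\ref{s:tv} and Condition~\ref{c:diff}, the conclusions of Theorems~\ref{t:id}--\ref{t:estimated} hold with $D$ replaced by $E[\psi U]$.
\end{theorem}

The last result applies whenever there is a density bounded away from zero near $q$. It shows that \eqref{eq:main} fails if, for instance, the density jumps at $q$, so that Condition~\ref{c:diff} excludes no case in which \eqref{eq:main} is true.

\begin{proposition}[Necessity of differentiability]\label{p:sharp}
Under Assumptions~\ref{as:nuc}--\ref{as:model} and Condition~\ref{c:bounded}, suppose that $F$ is continuous and strictly increasing near $q$. Then $\sqrt N\{F(\hat q)-\tau\}\toD\mathcal N(0,V)$. Moreover, \eqref{eq:main} holds for a number $f>0$ if and only if $F$ is differentiable at $q$ with $F'(q)=f$.
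\end{proposition}

\section{Discussion}\label{s:discussion}

The limit of a weighted quantile is determined by the slope of its estimating function near $q$ and by the value of that function at $q$. Estimating the weights leaves the slope unchanged whenever their relative error tends to zero uniformly. This is the content of Lemma~\ref{l:transfer}, which uses neither the logistic model nor a rate of convergence. The value at $q$ is a weighted mean of the two-valued outcome $\one_{\Y\le q}-\tau$. Fitting the propensity score by maximum likelihood replaces $\psi$ in this mean by its least squares residual on the score, and the formula for $V$ is Pythagoras' theorem.

\citet{xiang} contrast their theorem with a result of \citet{sun21}, in which a uniformly consistent propensity score estimator leaves the limit unchanged. The decomposition above shows what uniform consistency alone can give: it preserves the slope, but it need not preserve the limiting distribution of the value at $q$.

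\appendix
\numberwithin{equation}{section}

\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{t:id}: identification}\label{a:id}

Assumption~\ref{as:nuc} gives $E[w\mid L,\Y^{(a)}]=1$, and Assumption~\ref{as:cons} gives $w\one_{\Y\le y}=w\one_{\Y^{(a)}\le y}$. Take expectations. \qed

\subsection{Proof of Theorem~\ref{t:known}: known propensity score}\label{a:known}

The following lemma reduces both limit theorems to statements about a mean.

\begin{lemma}\label{l:transfer}
Suppose that $0\le w\le C$ for a constant $C$, that $E[w\one_{\Y\le y}]=F(y)$ for all $y$, and that Condition~\ref{c:diff} holds. Let $r_1,\dots,r_N>0$ depend on the sample in any way, with $\max_i|r_i-1|\toP0$. Let $Q_N$ minimize $y\mapsto\PN[rw\,\rho_\tau(\Y-y)]$, and put
\[
\Psi_N(y)=\PN\big[rw\,(\one_{\Y\le y}-\tau)\big].
\]
If $\sqrt N\,\Psi_N(q)\toD Z\sim\mathcal N(0,v)$, then $\sqrt N(Q_N-q)\toD\mathcal N(0,v/f^2)$.
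\end{lemma}

\begin{proof}
Let $y_N$ be constants with $\sqrt N\{F(y_N)-\tau\}\to s\ne0$, and let
$\xi=w(\one_{\Y\le y_N}-\one_{\Y\le q})$.
For each $N$, either $\xi\ge0$ always or $\xi\le0$ always. Therefore
\[
E\xi=F(y_N)-\tau,\qquad
\operatorname{Var}\big(\sqrt N\,\PN\xi\big)\le E\xi^2\le C|E\xi|\to0,
\]
and Chebyshev's inequality gives $\sqrt N\,\PN\xi\toP s$. By \eqref{eq:sign}, also $\sqrt N\,\PN[r\xi]\toP s$. Hence
\[
\sqrt N\,\Psi_N(y_N)=\sqrt N\,\Psi_N(q)+\sqrt N\,\PN[r\xi]\toD Z+s .
\]
The function minimized by $Q_N$ is convex with right derivative $\Psi_N$, so
\[
\{\Psi_N(y_N)>0\}\subseteq\{Q_N\le y_N\}\subseteq\{\Psi_N(y_N)\ge0\}.
\]
Since $P(Z+s=0)=0$ and $Z$ is symmetric,
\begin{equation}\label{eq:local}
P(Q_N\le y_N)\to P(Z\le s).
\end{equation}
Finally, for any $t\ne0$, Condition~\ref{c:diff} allows $y_N=q+t/\sqrt N$ with $s=ft$. Thus $P\{\sqrt N(Q_N-q)\le t\}\to P(Z/f\le t)$ for a dense set of $t$.
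\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:known}]
Take all $r_i=1$, so that $\Psi_N(q)=\PN\psi$. The variable $\psi$ is bounded, and $E\psi=0$ by Theorem~\ref{t:id}. By the Central Limit Theorem, Lemma~\ref{l:transfer} applies with $v=\tilde V$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:estimated}: estimated propensity score}\label{a:estimated}

Given $L$, the treatment has mean $\sigma(\theta^{*\top}L)$ and variance $\sigma'(\theta^{*\top}L)$, so
\begin{equation}\label{eq:score}
EU=0,\qquad E[UU^\top]=EJ=I .
\end{equation}
Let $B$ be the closed unit ball around $\theta^*$. Because $L$ is bounded, $w_\theta$, $U_\theta$, and their first two derivatives are bounded on $B$ by a nonrandom constant. Also $\sigma'(\theta^\top L)$ stays between two positive constants on $B$, so $J_\theta\succeq c_0J$ there for some constant $c_0>0$.

We need only the rate of convergence of $\hat\theta$.

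\begin{lemma}\label{l:rate}
The score equation has a solution with probability tending to one, and $\hat\theta-\theta^*=O_P(N^{-1/2})$.
\end{lemma}

\begin{proof}
The solutions are the maximizers of the concave function $\ell(\theta)=\PN\log p_\theta$, whose Hessian is $-\PN J_\theta$. On $B$ we have $\PN J_\theta\succeq c_0\PN J\toP c_0I$, and $I$ is positive definite. So there is $c>0$ such that, with probability tending to one,
\[
\ell(\theta^*+u)-\ell(\theta^*)\le|u|\,\big(|\PN U|-c|u|\big)\qquad\text{for all }|u|\le1 .
\]
By \eqref{eq:score}, $\PN U=O_P(N^{-1/2})$. Thus, with probability tending to one, the left side is negative for all $|u|=1$, and hence by concavity for all $|u|\ge1$. On that event $\ell$ has a maximizer, every maximizer lies in $B$, and the display gives $|\hat\theta-\theta^*|\le|\PN U|/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:estimated}]
Regress $\psi$ on $U$: put $b=I^{-1}E[\psi U]$ and $\phi=\psi-b^\top U$. By \eqref{eq:score}, $E\phi=0$ and $E[\phi U]=0$. On $\{A=a\}$ we have $U=(2a-1)(1-p)L$, so $E[\psi U]=(1-2a)D$. Pythagoras' theorem gives
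\[
E\phi^2=E\psi^2-b^\top Ib=\tilde V-D^\top I^{-1}D=V .
\]

We apply Lemma~\ref{l:transfer} with $r=p/p_{\hat\theta}$, so that $rw=w_{\hat\theta}$ and $Q_N=\hat q$. By Lemma~\ref{l:rate} we may work on the event that $\hat\theta\in B$ and $\PN U_{\hat\theta}=0$. Since $\nabla\log p_\theta$ is bounded on $B$, $\max_i|\log r_i|=O(|\hat\theta-\theta^*|)\toP0$.

It remains to find the limit of $\sqrt N\,\Psi_N(q)$. Define
\[
G(\theta)=\PN\big[w_\theta(\one_{\Y\le q}-\tau)-b^\top U_\theta\big].
\]
Then $G(\theta^*)=\PN\phi$, and $G(\hat\theta)=\Psi_N(q)$ by the score equation. As $\nabla w_\theta=-w_\theta U_\theta$, the Law of Large Numbers gives
\[
\nabla G(\theta^*)=\PN[Jb-\psi U]\toP Ib-E[\psi U]=0 .
\]
The Hessian of $G$ is bounded on $B$, so Taylor's theorem and Lemma~\ref{l:rate} yield
\[
\Psi_N(q)-\PN\phi=\nabla G(\theta^*)^\top(\hat\theta-\theta^*)+O\big(|\hat\theta-\theta^*|^2\big)=o_P(N^{-1/2}).
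\]
By the Central Limit Theorem, $\sqrt N\,\Psi_N(q)\toD\mathcal N(0,V)$. Lemma~\ref{l:transfer} now gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:tv}: time-varying treatments}\label{a:tv}

Apart from the evaluation of $E[\psi U]$, Appendices~\ref{a:known} and \ref{a:estimated} use the treatment model only through Theorem~\ref{t:id}, the identities \eqref{eq:score}, the concavity of $\log p_\theta$, and the bounds on $B$. We check these. Now
\[
U_\theta=\sum_{k=0}^K\one_{k\le M}X_k\{A_k-\sigma(\theta^\top X_k)\},\qquad
J_\theta=\sum_{k=0}^K\one_{k\le M}\,\sigma'(\theta^\top X_k)X_kX_k^\top\succeq0 .
\]
Concavity follows, and the bounds on $B$ hold because the $X_k$ are bounded. By (iii), the terms of $U$ are martingale differences whose conditional covariance matrices are the terms of $J$. This gives \eqref{eq:score}.

For Theorem~\ref{t:id}, let $W_{-1}=1$ and
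\[
W_k=\prod_{j\le\min(k,M)}\frac{\one_{A_j=a_j}}{P(A_j=a_j\mid H_j)},
\]
so that $W_K=w$ and $W_{k-1}$ is a function of $H_k$. Then $E[W_k\mid H_k,\Y^{(\bar a)}]=W_{k-1}$. Indeed, $W_k=W_{k-1}$ if $k>M$ or $W_{k-1}=0$, and in the remaining case (i) applies. Hence $E[w\mid\Y^{(\bar a)}]=1$, and (ii) gives $E[w\one_{\Y\le y}]=F(y)$. \qed

\subsection{Proof of Proposition~\ref{p:sharp}: necessity of differentiability}\label{a:sharp}

The argument follows the classical one for unweighted quantiles \citep{smirnov}. For $s\ne0$ and large $N$, let $y_N(s)$ be the unique solution of $F(y)=\tau+s/\sqrt N$. The derivation of \eqref{eq:local} for $\hat q$ used Condition~\ref{c:diff} only through $F(q)=\tau$, which still holds. So, with $Z\sim\mathcal N(0,V)$,
\begin{equation}\label{eq:rank}
P\big[\sqrt N\{F(\hat q)-\tau\}\le s\big]=P\{\hat q\le y_N(s)\}\to P(Z\le s).
\end{equation}
This proves the first assertion. The ``if'' part of the second is Theorem~\ref{t:estimated}.

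For the converse, note first that $V>0$. Otherwise $\psi=b^\top U$ almost surely. On $\{A\ne a\}$, $\psi$ vanishes and $U$ is a nonzero multiple of $L$, so $b^\top L=0$ there. By Positivity, $b^\top L=0$ almost surely, and so $\psi=0$ almost surely. This is impossible, since $\psi\ne0$ on $\{A=a\}$.

Now assume \eqref{eq:main}. Its limiting distribution function is continuous and strictly increasing, so \eqref{eq:rank} forces $\sqrt N\{y_N(s)-q\}\to s/f$. As $y\downarrow q$, choose $N=N(y)\to\infty$ with $y_{N+1}(1)<y\le y_N(1)$. Then $\sqrt N\{F(y)-\tau\}\to1$ and $\sqrt N(y-q)\to1/f$, so the right derivative of $F$ at $q$ is $f$. The same argument with $s=-1$ gives the left derivative. \qed

\end{document}
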